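# Parameter Free Outlier Identification at the Computational Threshold, for Every Inlier Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier identification for robust PCA is usually analyzed one inlier model at a time. Here the inliers are an arbitrary configuration of points, embedded at random in $\mathbb R^n$ and observed in Gaussian noise among uniform outliers. We show that one formula gives, up to logarithmic factors, the signal level at which identification becomes tractable. It involves three norms of the inlier Gram matrix: the largest off-diagonal entry, the largest row norm and the spectral norm.

Above this level, a single minimum angle algorithm starts to recover inliers, and it recovers all of them if the configuration is balanced. The algorithm a) knows nothing about the inliers or the noise, b) removes all outliers whatever the inliers are, and c) runs in time $O(N^2n)$ on $N$ points. Below this level, no sum of functions of a few data points separates any inlier from an outlier, even with full knowledge of the configuration. The bounds match whenever a constant fraction of the points are outliers and there are at most $\sqrt{nN}$ inliers. For unbalanced configurations, we show that exact recovery can be polynomially harder without knowledge of the configuration.

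## I. Introduction

In the outlier model of robust PCA, some columns of a data matrix share a structure, and the remaining columns have to be found and discarded [5]. The user rarely knows the dimension of the structure, the number of outliers or the noise level.

Menon and Kalyani [1] observed that uniform outliers can be removed without this knowledge. Their algorithm, ROMA, keeps a point when its minimum angle with the other points is below a threshold computed from the size of the matrix. They analyzed inliers on a single subspace, and left the effect of noise on recovery and richer inlier models as open problems. Their experiment on handwritten digits suggests that the method does not need a subspace at all.

This raises a general question. How close can one parameter free rule come to an efficient method designed for the true inlier structure, whatever that structure is? We answer it for arbitrary randomly embedded configurations.

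### A. Related work

Thresholds on the minimum angle appear in [1], [2] and in earlier work of Heckel and Bölcskei [3]. Coherence Pursuit [4] scores a point by the norm of its row in the Gram matrix, and [6] uses sparse self-representation. These papers give sufficient conditions for a subspace or a union of subspaces. For noiseless data on an $r$ dimensional subspace, with outliers in general position, the critical inlier fraction is $r/n$ [7], [8].

Our inlier model is the Gaussian process latent variable model [9]. After transposing the data, our problem is correlation screening [10] for an arbitrary correlation matrix.

Computational lower bounds for recovery are usually proved against low-degree polynomials, following Schramm and Wein [11]. They are known for particular signals, including planted submatrices, spiked matrices, clusters and several permutation models [11]–[15].

Results that hold for every signal are rarer, and the closest ones concern graphs:

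- Yu, Zadik and Zhang [16] show that star counts are optimal among constant-degree tests for detecting any planted subgraph.
- Bangachev and Bresler [17] conjecture a similar statement for all block models and prove four cases. They identify signed entries as a main obstacle.
- Huleihel [18] gives low-degree bounds for recovering any planted subgraph, which match for a class of nearly regular graphs.

Our setting has arbitrary signed weights. The observed inner products are also strongly dependent when $N>n$.

Polynomials can miss efficient algorithms for subspace recovery [19]. We therefore prove our lower bound for the larger class of low coordinate degree functions [20], with each data point counted as one coordinate.

Several ingredients are borrowed. The use of a dual certificate follows [11], [12], and the cancellation of disconnected terms is the algebraic method of Ruelle [22]. Reading a graph sum as a product of operators follows Mingo and Speicher [21], whose bound uses the spectral norm alone. Power iteration with fresh samples is standard [24].

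### B. Motivation and proposed approach

Three familiar effects can reveal an inlier. It may have one close neighbour, as in ROMA. It may have many slightly close neighbours, as in Coherence Pursuit. Or it may align with a principal component. We show that statistics of a few points have nothing else to exploit until one of these effects appears. Our contributions are the following.

i. We express all three effects as minimum angle tests with a single threshold. The resulting algorithm removes all outliers, for arbitrary inliers (Theorem 1).

ii. We give an explicit condition under which it recovers a given inlier, for every configuration and noise level (Theorem 2).

iii. We prove a matching lower bound for every configuration (Theorem 3). In particular, the minimum angle alone attains the threshold when there are at most $\sqrt N$ inliers.

iv. We show that the balance condition for exact recovery cannot be dropped (Theorem 4).

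## II. Problem setup and notations

The data matrix $M=[m_1,\dots,m_N]\in\mathbb R^{n\times N}$, with $n,N\ge2$, has inlier set $\mathcal I$ and outlier set $\mathcal O$. Write $k=|\mathcal I|$ and $N_{\mathcal O}=|\mathcal O|$. An *inlier geometry* is any family of unit vectors $(h_i)_{i\in\mathcal I}$ in a space $\mathbb R^d$ of any dimension.

**Assumption 1.** For a signal level $\eta\in(0,1]$,
$$m_i=\epsilon_i\big(\sqrt\eta\,\Phi h_i+\sqrt{1-\eta}\,g_i\big)\quad(i\in\mathcal I),\qquad m_i=g_i\quad(i\in\mathcal O).$$
The entries of $\Phi\in\mathbb R^{n\times d}$ and of the $g_i$ are standard normal, the $\epsilon_i$ are uniform signs, and all of these are independent. The columns are presented in uniformly random order.

The signs make each point carry only a line through the origin, as is natural for subspaces and acute angles.

**Remark 1.** For $k\le n$, the model of [1] is exactly the case $\eta=1$ with a random geometry, after the columns are normalized. To see this, let $V$ be a uniform $n\times r$ orthonormal frame and let $\Phi$ be $n\times r$. The law of $V\Phi^T$ is invariant under left and right orthogonal maps, so it equals the law of $\Phi V^T$. Now compare the first $k$ columns of the two matrices.

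Let $A$ be the $N\times N$ matrix with $A_{ij}=\eta\langle h_i,h_j\rangle$ for distinct inliers $i,j$, and with all other entries zero. Its columns are $a_i$, and we assume $A\ne0$. Apart from the signs and the ordering, the rows of $M$ are independent $\mathcal N(0,I+A)$ vectors.

Fix $\alpha\in(0,1/2]$ and put
$$L=2\lceil\log_2(nN/\alpha)\rceil,\qquad N_*=\max\{N,\;k^2/n\}.$$

**Definition 1** ([1]). An estimate $\hat{\mathcal I}$ has the outlier identification property OIP($\alpha$) if $\mathbb P(\hat{\mathcal I}\subseteq\mathcal I)\ge1-\alpha$. It has the exact recovery property ERP($\alpha$) if $\mathbb P(\hat{\mathcal I}=\mathcal I)\ge1-\alpha$.

**Definition 2** (Strength). For $\nu\ge1$, let
$$s(\nu)=\sqrt n\,\max\Big\{\max_{i,j}|A_{ij}|,\ \ \frac{\max_i\|a_i\|}{\nu^{1/4}},\ \ \frac{\|A\|}{\nu^{1/2}}\Big\}.\tag{1}$$
Put $s=s(N_*)$. The *critical level* is $\eta^*=\eta/s$. It does not depend on $\eta$.

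**Definition 3** (Balance). The strength of inlier $i$ is
$$s_i=\sqrt n\,\max\Big\{\|a_i\|_\infty,\ \frac{\|a_i\|}{N_*^{1/4}},\ \frac{\omega_i\|A\|}{N_*^{1/2}}\Big\},\qquad \omega_i=\min\Big\{1,\frac{k\,(A^L)_{ii}}{\operatorname{tr}A^L}\Big\}.$$
The geometry is *$K$-balanced* if $s_i\ge s/K$ for every inlier.

The weight $\omega_i$ measures the share of point $i$ in the extreme eigenvectors of $A$. Some $\omega_i$ equals one, so $\max_is_i=s$. A geometry with a transitive symmetry group is $1$-balanced.

**Definition 4** (Order). Let $x_0$ be the column to be classified. A statistic has *order $D$* if it is a sum of functions, each depending on $x_0$ and on at most $D$ other columns. These functions are arbitrary, subject to being square integrable for independent standard normal columns.

Every polynomial of degree $D$ has order $D$. So does any sum of bounded tests on $x_0$ and $D$ other points, including tests of near linear dependence. Counting the neighbours of $x_0$ within a given angle has order one.

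**Other notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $[j]=\{1,\dots,j\}$. For functions, norms and inner products are those of $L^2$ under the standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Algorithm and features

### A. Basic principle and description

An outlier is nearly orthogonal to every vector that is independent of it. We may therefore compare a point with linear combinations of the other points, provided the weights are learned on different coordinates. We call such a combination a *synthetic neighbour*.

Two synthetic neighbours suffice. The first weights the other points by their correlation with the given point. The second comes from power iteration started at the given point.

> **Algorithm 1: ROMA with synthetic neighbours (ROMA-S)**
>
> **Input:** the data matrix $M$ and the level $\alpha$.
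>
> 1. Put $p=\lfloor n/(L(L+1))\rfloor$. If $p<4L$, return $\hat{\mathcal I}=\emptyset$. Otherwise set $\zeta=\cos^{-1}(2\sqrt{L/p})$.
> 2. Form $L$ disjoint groups of rows, each consisting of $L+1$ blocks of $p$ rows. Perform steps 3–5 in each group, calling its blocks $Z_0,\dots,Z_L$.
> 3. Rescale each column so that its part in $Z_0$ has norm $\sqrt p$.
> 4. For $1\le t<L$, let $B_t$ be $Z_t^TZ_t/p$ with its diagonal set to zero. Compute $W=B_{L-1}\cdots B_1$.
> 5. For each $i$, take the weight vectors $e_j$ ($j\ne i$), $B_1e_i$ and $We_i$, and set their $i$th entries to zero. For each such $w$, compute the acute angle between $Z_Le_i$ and $Z_Lw$. The angle with a zero vector is $\pi/2$.
> 6. Let $q_i$ be the smallest angle found for $i$ in any group.
>
> **Output:** $\hat{\mathcal I}=\{i:q_i\le\zeta\}$.

### B. Feature - Parameter free

The algorithm uses only $n$, $N$ and the error probability $\alpha$. It is not told which of the three effects is present. Multiplying the columns by nonzero scalars of either sign does not change its output.

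### C. Feature - Simplicity

Multiplication by $B_t$ can be done through $Z_t$ in $O(N^2p)$ operations. The total cost is therefore $O(N^2n)$, the same as for ROMA. The inner products and squared lengths in step 5 each involve at most $2L$ other columns per term, so they are statistics of the kind described in Definition 4.

## IV. Theoretical analysis of ROMA-S

This section establishes:

i. the removal of outliers, with no assumption on the inliers;

ii. the recovery of inliers above the critical level;

iii. the failure of all low order statistics below it;

iv. the resulting cost of being parameter free.

We begin with two lemmas. For a multigraph $G$ with edge multiplicities $G_{ab}$, let $|G|$ be the number of edges and let $G!=\prod_{a<b}G_{ab}!$. Call $G$ *even* if all its degrees are even. For a symmetric matrix $T$ and a labelling $\iota$ of the vertices by indices of $T$, let $T^{G,\iota}$ be the product of $T_{\iota(a)\iota(b)}$ over the edges, with multiplicity.

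The first lemma explains why exactly three norms occur in (1).

**Lemma 1.** Let $T$ be symmetric, with entries of modulus at most $1$, squared row norms at most $\Delta$, and $\|T\|\le\Delta$. Let $G$ be a connected, loopless, even multigraph on $\{0,\dots,v\}$. For every index $o$ and index set $J$, with $\iota(0)=o$,
$$\Big|\sum_{\iota:[v]\to J}T^{G,\iota}\Big|\le\Delta^v .$$

*Proof.* See Appendix A. ∎

For loopless $G$, expand $\prod_{a<b}\langle x_a,x_b\rangle^{G_{ab}}$ in monomials, and replace each power of a coordinate by the monic Hermite polynomial of the same degree. Call the result $H_G$. It has mean zero in each $x_a$ for which $a$ is not isolated. The second lemma is a form of the Kibble–Slepian expansion [23].

**Lemma 2.** If $G$ has at most $D+1$ vertices, then $\|H_G\|/G!\le(D\sqrt n)^{|G|}$. Suppose also that $D^3\sqrt n\max|A_{ij}|\le1/2$, and let $\iota$ list at most $D+1$ distinct inliers. Then the joint density of these inliers, relative to the standard Gaussian measure, is
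$$\sum_{G\text{ even, loopless}}A^{G,\iota}H_G/G!,$$
and the series converges absolutely in $L^2$.

*Proof.* See Appendix A. ∎

### A. Outlier identification

**Theorem 1.** Let the inliers be arbitrary. Suppose the normalized outliers are uniform on the sphere, and independent of each other and of the inliers. Then ROMA-S has OIP($\alpha/2$).

*Proof.* Fix an outlier $i$ and a group. The direction of $Z_Le_i$ is uniform on $\mathbb S^{p-1}$. It is independent of the other blocks of column $i$ and of all other columns. Since $w_i=0$, it is independent of each vector $Z_Lw$ in step 5.

A uniform unit vector $x\in\mathbb R^p$ satisfies $\mathbb P(|\langle x,v\rangle|\ge t)\le2e^{-pt^2/2}$ for every unit vector $v$ [25]. There are at most $LN(N+1)$ comparisons. The probability that some outlier is accepted is thus at most $2LN(N+1)e^{-2L}\le\alpha/2$. ∎

### B. Guarantees for inlier recovery

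**Theorem 2.** There is an absolute constant $C_0$ such that, under Assumption 1, the following holds with probability at least $1-\alpha$. The output of ROMA-S contains no outlier, and it contains every inlier with
$$s_i\ge C_0L^5\,(1+s\,n^{-1/4}).\tag{2}$$

*Proof.* See Appendix B. ∎

The term $sn^{-1/4}$ accounts for strong inliers masking much weaker ones.

### C. A lower bound for every geometry

Fix any inlier $o$. Under $\mathbb P_1$, let $x_0=m_o$ and present the other columns in random order. Under $\mathbb P_0$, replace $x_0$ by a fresh outlier. An algorithm that removes outliers and recovers $o$ must distinguish these two laws.

**Theorem 3.** Under Assumption 1, let $1\le D\le N_{\mathcal O}$ and suppose $D^6s(N_{\mathcal O})\le1/2$. Then for every inlier $o$ and every statistic $f$ of order $D$,
$$|\mathbb E_1f-\mathbb E_0f|\le12\,\big(D^6s(N_{\mathcal O})\big)^2\sqrt{\operatorname{var}_0f}.$$
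The statistic may depend on the geometry, on $\eta$ and on $o$.

*Proof.* Write $\nu=N_{\mathcal O}$, $\bar s=s(\nu)$ and $J=\mathcal I\setminus\{o\}$. All labellings send $0$ to $o$. We construct a function $U$ of $x_0$ and the outliers such that $\mathbb E_1f=\mathbb E_0[fU]$ for every $f$ of order $D$, and then bound its variance.

*Step 1: decomposition of $f$.* Averaging $f$ over permutations of the other columns preserves both means and does not increase the variance. We may therefore take $f$ symmetric in those columns. Its Hoeffding decomposition is
$$f=\sum_{j=0}^D\ \sum_{|S|=j}f_j(x_0;x_S),$$
where $S$ ranges over subsets of $J\cup\mathcal O$. Each $f_j\in L^2$ is symmetric in its last $j$ arguments and has Gaussian mean zero in each of them.

Let $\mathcal G_j$ be the set of loopless even multigraphs on $\{0,\dots,j\}$ with no isolated vertex in $[j]$. Define
$$\rho^1_j=\sum_{\iota:[j]\to J\text{ injective}}\ \sum_{G\in\mathcal G_j}A^{G,\iota}\frac{H_G}{G!}.$$
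Let $\rho^0_j$ be the same sum restricted to graphs in which $0$ is isolated. It does not depend on $x_0$, and $\rho^1_0=\rho^0_0=1$.

Sets $S$ that contain an outlier contribute nothing to $\mathbb E_1f$. Also, $f_j$ is orthogonal to $H_G$ if $G$ has an isolated vertex in $[j]$. Lemma 2 therefore gives
$$\mathbb E_1f=\sum_{j=0}^D\frac{\langle f_j,\rho^1_j\rangle}{j!}.\tag{3}$$

*Step 2: the certificate.* Define $u_0=1,u_1,\dots,u_D$ recursively by
$$\rho_j^1(x_0;x_{[j]})=\sum_{S\subseteq[j]}u_{|S|}(x_0;x_S)\,\rho^0_{j-|S|}(x_{[j]\setminus S}).\tag{4}$$
The two factors in each term involve disjoint variables. By induction, $u_j$ is in $L^2$, is symmetric in its last $j$ arguments, and has mean zero in each of them. With $(\nu)_j=\nu(\nu-1)\cdots(\nu-j+1)$, put
$$U=\sum_{j=0}^D\frac1{(\nu)_j}\sum_{S\subseteq\mathcal O,\,|S|=j}u_j(x_0;x_S).$$

Under $\mathbb P_0$, each product $f_j(x_0;x_S)u_l(x_0;x_{S'})$ is integrable, because the inlier densities are in $L^2$. Its mean vanishes unless $S\cap\mathcal O=S'$. Summing the remaining terms gives
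$$\mathbb E_0[fU]=\sum_{j=0}^D\sum_{l=0}^j\frac{\langle f_j,\,u_l\otimes\rho^0_{j-l}\rangle}{l!\,(j-l)!}.$$
By (3), (4) and the symmetry of $f_j$, this equals $\mathbb E_1f$.

Since $\mathbb E_0U=1$, we obtain $\mathbb E_1f-\mathbb E_0f=\operatorname{cov}_0(f,U)$. The terms of $U$ are orthogonal and $j!\,(\nu)_j\ge\nu^j$, so
$$\operatorname{var}_0U=\sum_{j=1}^D\frac{\|u_j\|^2}{j!\,(\nu)_j}\le\sum_{j=1}^D\frac{\|u_j\|^2}{\nu^j}.\tag{5}$$

*Step 3: only connected graphs remain.* The solution of (4) is
$$u_j=\sum(-1)^q\,\rho^1_{|S_0|}(x_0;x_{S_0})\prod_{l=1}^q\rho^0_{|S_l|}(x_{S_l}).$$
The sum is over ordered partitions $(S_0,\dots,S_q)$ of $[j]$ in which only $S_0$ may be empty. There are at most $(j+1)^j$ of them. The polynomials $H_G$ multiply over disjoint vertex sets, so
$$u_j=\sum_{G\in\mathcal G_j}\frac{H_G}{G!}\sum_{\iota:[j]\to J}\chi(G,\iota)\,A^{G,\iota}.\tag{6}$$
Here $\chi(G,\iota)$ is the sum of $(-1)^q$ over the partitions with two properties: $\iota$ is injective on each part, and no edge joins two of the sets $S_0\cup\{0\},S_1,\dots,S_q$.

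Let $G/\iota$ be the graph obtained by merging vertices with equal labels. We claim that $\chi(G,\iota)=0$ if $G/\iota$ is disconnected.

Take commuting variables $t_1,\dots,t_j$ with $t_a^2=0$, and write $t^S=\prod_{a\in S}t_a$. Consider the sets $S\subseteq[j]$ on which $\iota$ is injective. Let $F_1$ be the sum of $t^S$ over those for which no edge leaves $S\cup\{0\}$. Let $F_0$ be the sum over those for which no edge leaves $S$. Then $\chi(G,\iota)$ is the coefficient of $t^{[j]}$ in
$$F_1\sum_{q\ge0}(1-F_0)^q=F_1/F_0 .$$

Let $Y\neq\emptyset$ be the set of vertices that are not connected to $0$ in $G/\iota$. It shares no edge and no label with its complement. Each of $F_1$ and $F_0$ is therefore a polynomial in the variables outside $Y$ times a polynomial in the variables of $Y$. The second factor is the same for both and has constant term $1$. It cancels in the ratio, which proves the claim.

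The vertex $0$ is never merged with another vertex. Hence in every surviving term with $j\ge1$, all $j+1$ vertices of $G$ have degree at least two, and $|G|\ge j+1$.

*Step 4: summation.* For fixed $G$, the coefficient $\chi(G,\iota)$ depends only on the partition of $[j]$ into level sets of $\iota$. There are at most $j!$ such partitions. Fix one whose quotient graph is connected. The corresponding sum of $A^{G,\iota}$ runs over the injective labellings of that quotient.

By Möbius inversion on the partition lattice, this sum is a combination of unrestricted sums over further quotients. The coefficients have total modulus at most $j!$. Every further quotient is connected and even, and it contributes zero if it has a loop.

The matrix $T=\sqrt nA/\bar s$ satisfies the hypotheses of Lemma 1 with $\Delta=\sqrt\nu\ge1$. The inner sum in (6) thus has modulus at most
$$(j+1)^j\,(j!)^2\,\nu^{j/2}\,(\bar s/\sqrt n)^{|G|}.$$

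At most $D^{2E}$ graphs in $\mathcal G_j$ have $E$ edges, and $(j+1)^j(j!)^2\le3D^{3j}$. Lemma 2 now gives
$$\frac{\|u_j\|}{\nu^{j/2}}\le3D^{3j}\sum_{E\ge j+1}(D^3\bar s)^E\le6\,(D^6\bar s)^{j+1}.$$
By (5), $\sqrt{\operatorname{var}_0U}\le12(D^6\bar s)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### D. What does it cost to be parameter free?

Combining the two bounds gives the main conclusion.

**Corollary 1.** Under Assumption 1, suppose $N_{\mathcal O}\ge N/2$ and $k\le\sqrt{nN}$. The following hold for every inlier geometry.

a) Let $K\ge1$ and $n\ge(2C_0KL^5)^4$. If $\eta\ge2C_0KL^5\,\eta^*$, then with probability at least $1-\alpha$, ROMA-S returns no outlier and returns the whole of the nonempty set $\{i\in\mathcal I:s_i\ge s/K\}$. If the geometry is $K$-balanced, ROMA-S has ERP($\alpha$).

b) Let $0<\varepsilon\le1/3$ and $1\le D\le N_{\mathcal O}$. If $\eta\le\varepsilon D^{-6}\eta^*$, then for every inlier, every statistic of order $D$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le24\varepsilon^2\sqrt{\operatorname{var}_0f}$.

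c) If $k\le\sqrt N$, then $1/\eta^*=\sqrt n\max_{i\ne j}|\langle h_i,h_j\rangle|$. Under the hypotheses of a), the weights $e_j$ alone then recover a nonempty set of inliers with the same probability.

*Proof.* In a), each of the two terms on the right of (2) is at most $s/(2K)$. In b), $N_*=N$, so $s(N_{\mathcal O})\le\sqrt2\,s$ and Theorem 3 applies. In c), we have $\|a_i\|\le\sqrt k\max|A_{ij}|$ and $\|A\|\le k\max|A_{ij}|$, so the first term of (1) is the largest. Case 1 of Appendix B then applies to a closest pair of inliers. ∎

If $\eta\le N^{-\varepsilon}\eta^*$ for a fixed $\varepsilon>0$, part b) rules out orders as large as $N^{\varepsilon/7}$. Like other low-degree bounds, this is a theorem about a class of statistics. It is evidence of computational hardness, not a proof against every polynomial time algorithm.

**Remark 2.** Outside the regime of Corollary 1, both theorems still hold, and the two strengths differ by a factor of at most $\sqrt{N_*/N_{\mathcal O}}$. One cannot replace $N_*$ by $N$ in Theorem 2. If all $h_i$ are equal and $k\gg\sqrt{nN}$, then $s(N)$ can be large while $n\eta$ is small. In that case no rule succeeds, because the Kullback–Leibler divergence of $\mathbb P_1$ from $\mathbb P_0$ is at most $-\frac n2\log(1-\eta)$.

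Being parameter free thus costs only logarithmic factors for finding the first inliers of any geometry, and for finding all inliers of a balanced one. Without balance, the second statement fails.

For $b\ge16$ and $\sigma\in\{\pm1\}^b$, consider points $h_0,\dots,h_b$ whose only nonzero inner products between distinct points are
$$\langle h_j,h_{j+1}\rangle=\tfrac14\quad(1\le j<b),\qquad\langle h_0,h_j\rangle=\frac{\sigma_j}{2\sqrt b}\quad(1\le j\le b).$$
Call this geometry $\mathcal H_\sigma$. Let $\mathcal H$ be the instance in which point $0$ is an outlier instead.

**Theorem 4.**

a) If $\eta\ge C\sqrt{L/n}$, a polynomial time rule that knows $\sigma$ and $\eta$ has ERP($\alpha$) on both $\mathcal H_\sigma$ and $\mathcal H$.

b) Let $\eta\le b^{1/4}/\sqrt n$. For every rule that has OIP($\alpha$) on $\mathcal H$, whatever its running time, there is a $\sigma$ such that it recovers point $0$ of $\mathcal H_\sigma$ with probability at most $2\sqrt\alpha$.

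*Proof.* See Appendix C. ∎

## V. Examples

We assume $N_{\mathcal O}\ge N/2$ and $k\le\sqrt{nN}$ throughout this section.

### A. Noisy subspaces and unions of subspaces

**Corollary 2.** Let the geometry consist of one or more mutually orthogonal $r$ dimensional subspaces, with $b\ge CrL^3$ independent uniform unit vectors in each. With probability at least $1-\alpha$, the geometry is $C\sqrt L$-balanced and $\eta^*$ is within a factor $C\sqrt L$ of the value in the table.

| Points per subspace | Critical level | Deciding effect |
|---|---|---|
| $b\le\sqrt N$ | $\sqrt{r/n}$ | minimum angle |
| $\sqrt N\le b\le r\sqrt N$ | $N^{1/4}\sqrt{r/(bn)}$ | coherence |
| $b\ge r\sqrt N$ | $(r/b)\sqrt{N/n}$ | principal components |

*Proof.* See Appendix C. ∎

For $r\le n$, the embedded subspaces are independent and uniformly distributed in $\mathbb R^n$. The table therefore gives the noise threshold for exact recovery, in the sense of Corollary 1, in two of the settings left open in [1]. It also shows that none of the three terms of (1) is redundant.

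### B. Curved structures

Index the inliers by a grid on a torus of any dimension. Let $\langle h_i,h_j\rangle$ be nonnegative and translation invariant, and at least $1/2$ for adjacent grid points. Put $b=\sum_{j\ne i}\langle h_i,h_j\rangle$.

This geometry is $1$-balanced, with $\|A\|=\eta b$ and $\|a_i\|^2\le\eta^2b$. Hence $\eta^*$ is within a factor two of $n^{-1/2}\min\{1,\sqrt N/b\}$. The inliers need not lie near a low dimensional subspace.

## VI. Conclusion and future research

For randomly embedded inliers of any geometry, three matrix norms determine when low order statistics start to separate inliers from outliers. One parameter free minimum angle rule attains this threshold up to logarithmic factors, and it gives exact recovery for balanced geometries.

We have not optimized the logarithmic factors, and we make no claim about performance at small sizes. The main open regime is $k\gg\sqrt{nN}$, where even clustering has a more complicated threshold [15]. Matching bounds for a vanishing fraction of outliers, and for structured outliers, also remain open.

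## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Follow an Euler tour of $G$ that starts and ends at $0$. Call a vertex other than $0$ *open* if some but not all of its edges have been used, and *closed* once all have been used.

At each stage, let $F$ be the product of the entries of $T$ along the used edges, summed over the labels of the closed vertices. It is a function of the labels of the open vertices. Initially $F=1$, and at the end $F$ is the sum in the lemma. We track the $\ell_2$ norm of $F$ through a step from $a$ to $b$.

- If the step neither closes $a$ nor opens $b$, it multiplies $F$ pointwise by $T_{\iota(a)\iota(b)}$. The norm does not increase.
- If it only opens $b$, it multiplies $F$ by a row of $T$ in the new variable $\iota(b)$. The norm grows by a factor of at most $\sqrt\Delta$.
- If it only closes $a$, it sums $F$ against a row of $T$ in the variable $\iota(a)$. By Cauchy–Schwarz, the factor is again at most $\sqrt\Delta$.
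- If it does both, it applies a submatrix of $T$ to one variable of $F$. The factor is at most $\Delta$.

Each of the $v$ vertices is opened once and closed once, so the product of the factors is at most $\Delta^v$. ∎

**Proof of Lemma 2.** Let $d_a$ be the degree of $a$. The polynomial $\prod\langle x_a,x_b\rangle^{G_{ab}}$ is the contraction of $\bigotimes_ax_a^{\otimes d_a}$ with a tensor product of $|G|$ identity matrices. That tensor has squared norm $n^{|G|}$. Symmetrizing it does not increase its norm, so Hermite orthogonality gives
$$\|H_G\|^2\le n^{|G|}\prod_ad_a!.$$
The multinomial theorem gives $d_a!\le D^{d_a}\prod_bG_{ab}!$. This proves the first claim.

For the second claim, first take all signs positive. The covariance of the listed inliers is diagonally dominant, so their density $\mathcal L$ exists. Shift each standard normal argument $x_a$ by a vector $t_a$. The mean of $\mathcal L$ becomes
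$$\exp\Big(\sum_{a<b}A_{\iota(a)\iota(b)}\langle t_a,t_b\rangle\Big),$$
and the mean of $H_G$ becomes $\prod_{a<b}\langle t_a,t_b\rangle^{G_{ab}}$.

The series $\sum_GA^{G,\iota}H_G/G!$ over all loopless $G$ converges absolutely in $L^2$, since the terms with $E$ edges have total norm at most $2^{-E}$. It has the same shifted means as $\mathcal L$, so it equals $\mathcal L$ by uniqueness of Laplace transforms. Averaging over the signs removes exactly the graphs with a vertex of odd degree. ∎

## Appendix B: Proof of Theorem 2

The algorithm is invariant under sign changes, so take all $\epsilon_i=1$. Fix an inlier $i$ satisfying (2). We show that one group accepts $i$ with probability at least $1/2$. The groups are independent and $N2^{-L}\le\alpha/2$, so the theorem then follows from Theorem 1.

Put $\beta=1+sn^{-1/4}$. The constants $c,C$ below do not depend on $C_0$, which is chosen large at the end. Since $s\ge s_i$, condition (2) forces $n\ge(C_0L^5)^4$. In particular, $p\ge cn/L^2$.

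### Preliminaries

Let $Q$ be the diagonal matrix of scale factors from step 3. By chi-square concentration, with probability at least $0.9$,
$$\|Q^2-I\|\le\delta:=C\sqrt{L/p}\le1/(2L).$$
Condition on a block $Z_0$ for which this holds. The remaining rows are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=Q^2+\tilde A$ and $\tilde A=QAQ$.

Put $\Gamma=\tilde A+3I$. It commutes with $\tilde A$, and $\Gamma\succeq\Sigma+\frac32I$. Using $k\le\sqrt{nN_*}$,
$$\|\Gamma\|_F^2\le9N+\tfrac94\,k\,s^2\sqrt{N_*}/n\le9\beta^2N_*.\tag{7}$$

We have $\mathbb EB_t=\tilde A$. For fixed $v$ and $w$, the quantity $v^TB_tw$ is an average of $p$ independent copies of
$$\langle v,z\rangle\langle w,z\rangle-\sum_jv_jw_jz_j^2,\qquad z\sim\mathcal N(0,\Sigma).$$
The two terms have second moments at most $3(v^T\Sigma v)(w^T\Sigma w)$ and $3(\frac32)^2\|v\|^2\|w\|^2$. Hence
$$\operatorname{var}(v^TB_tw)\le\frac6p\,(v^T\Gamma v)(w^T\Gamma w).\tag{8}$$

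**Lemma 3.** There is an absolute constant $c_1>0$ with the following property. Let $w$ be a fixed positive multiple of one of the weight vectors in step 5, before its $i$th entry is removed, and let $Y=(\tilde Aw)_i$. If $\mathbb EY\neq0$ and
$$\operatorname{var}Y+\frac1p\,\mathbb E[w^T\Gamma w]\le\frac{c_1}L(\mathbb EY)^2,\tag{9}$$
then the group accepts $i$ with probability at least $0.9$.

*Proof.* By the Chebyshev and Markov inequalities, with probability at least $0.95$,
$$pY^2\ge(cL/c_1)\,w^T\Gamma w>0.$$

Let $w'=w-w_ie_i$. Then $(\Sigma w')_i=Y$ and $w'^T\Sigma w'\le2w^T\Gamma w$. Given $w$, the vectors $Z_Le_i$ and $Z_Lw'$ consist of $p$ independent Gaussian pairs. Their correlation $\varrho$ satisfies $\varrho^2\ge Y^2/(3w^T\Gamma w)$, so $p\varrho^2\ge cL/c_1$.

Standardize the two variances. By Chebyshev's inequality, with probability at least $0.95$ the inner product has modulus at least $p|\varrho|/2$ and both squared norms are at most $2p$. The cosine of the acute angle is then at least $|\varrho|/4$. This exceeds $2\sqrt{L/p}$ when $c_1$ is small. ∎

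It remains to verify (9). There are three cases, according to which term attains $s_i$.

### Case 1: one close neighbour

Here $nA_{ij}^2=s_i^2$ for some $j$. Take $w=e_j$. Then $Y=\tilde A_{ij}$ is constant, $w^T\Gamma w=3$, and $pY^2\ge cs_i^2/L^2$. So (9) holds.

### Case 2: many weak neighbours

Here $n\|a_i\|^2=s_i^2\sqrt{N_*}$. Take $w=B_1e_i$ and write $\tilde a=\tilde Ae_i$. Then $\mathbb EY=\|\tilde a\|^2$, and (8) gives
$$\operatorname{var}Y\le\frac{18}p\|\Gamma\|_F\|\tilde a\|^2,\qquad\mathbb E[w^T\Gamma w]\le\|\Gamma\|_F\|\tilde a\|^2+\frac{18}p\|\Gamma\|_F^2 .$$
By (7),
$$x:=\frac{p\|\tilde a\|^2}{\|\Gamma\|_F}\ge\frac{cs_i^2}{L^2\beta}\ge cC_0L.$$
The left side of (9) is at most $(19/x+18/x^2)(\mathbb EY)^2$, so (9) holds.

### Case 3: a principal component

Put $\lambda=\|A\|$, so that $\sqrt n\,\omega_i\lambda=s_i\sqrt{N_*}$. Define
$$\mu=\frac{(A^L)_{ii}}{\lambda^L},\qquad R=\frac{\operatorname{tr}A^L}{\lambda^L}\ge1,\qquad\Lambda=\frac{p\lambda^2}{1+\lambda}.$$
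By the definition of $\omega_i$, we have $\mu\ge\omega_iR/k$.

If $\lambda\le1$, then $\omega_in\lambda^2\ge s_i^2N_*\ge s_ik$. If $\lambda>1$, then $\omega_in\lambda=s_i\sqrt{nN_*}\ge s_ik$. In both cases,
$$\Lambda\mu\ge cs_iR/L^2\ge cC_0L^3R.\tag{10}$$
Also, $\lambda\le k\le\sqrt{nN_*}$ gives $\omega_i\ge1/n$. Hence $\mu\ge1/(nk)\ge2^{-L}$.

*Effect of the rescaling.* Let $\tilde\lambda=(1+\delta)\lambda$ and $X=\tilde A/\tilde\lambda$. Each singular value of $\tilde A$ is at most $1+\delta$ times the corresponding singular value of $A$. So $\|X\|\le1$ and $\operatorname{tr}X^L\le R$. We claim that
$$\tilde\mu:=(X^L)_{ii}\ge\mu/32.\tag{11}$$

With $\ell=L/2$, we have $\tilde A^\ell e_i=Q_{ii}\,Q(AQ^2)^{\ell-1}a_i$ and
$$\|(AQ^2)^{\ell-1}-A^{\ell-1}\|\le L\delta\lambda^{\ell-1}.$$
Therefore
$$\|\tilde A^\ell e_i\|\ge\tfrac12\lambda^\ell\big(\sqrt\mu-L\delta\|a_i\|/\lambda\big).$$

Since $I+A\succeq0$, we have $(I+A)^2\preceq(1+\lambda)(I+A)$, which gives $\|a_i\|^2\le\lambda$. Also $\|a_i\|\le\lambda$. Together with (10), these bounds give
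$$\Big(\frac{L\delta\|a_i\|}{\lambda}\Big)^2\le\frac{CL^3}{p(1+\lambda)}\le\frac{CL^3}\Lambda\le\frac\mu4 .$$
As $(1+\delta)^L\le2$, (11) follows.

*The iteration.* Put $w_0=e_i$, $w_t=B_tw_{t-1}/\tilde\lambda$ and $\theta=6/(p\tilde\lambda^2)$. By (8), $w_t=Xw_{t-1}+\xi_t$, where the $\xi_t$ are martingale differences with conditional covariance at most $\theta(w_{t-1}^T\Gamma w_{t-1})\Gamma$. Let
$$b_t=\mathbb E[w_t^T\Gamma w_t],\qquad P_t=(X^{2t}\Gamma)_{ii},\qquad\tau_t=\operatorname{tr}(X^{2t}\Gamma^2).$$
Orthogonality of the martingale differences gives
$$b_t\le P_t+\theta\sum_{u=1}^t\tau_{t-u}b_{u-1}.\tag{12}$$

Take $w=w_{L-1}$. Then $\mathbb EY=\tilde\lambda\tilde\mu$. By the same orthogonality, the left side of (9) is at most $\tilde\lambda^2V$, where
$$V=\theta\sum_{u=1}^LP_{L-u}b_{u-1}.$$
The terms with $u<L$ bound the variance, and the term $u=L$ bounds the other summand. Iterating (12) gives
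$$V\le\sum_{q=0}^{L-1}\theta^{q+1}\sum_{u+u'+v_1+\dots+v_q=L-1-q}P_uP_{u'}\,\tau_{v_1}\cdots\tau_{v_q}.\tag{13}$$
The inner sum runs over nonnegative integers and has at most $L^{q+1}$ terms.

*Bounding (13).* Since $X$ and $\Gamma\succeq0$ commute, $(P_t)$ and $(\tau_t)$ are moment sequences of positive measures on $[0,1]$. They are nonincreasing, with $P_0=3$. Chebyshev's sum inequality gives
$$P_uP_{u'}\le3P_{u+u'},\qquad\tau_v\tau_{v'}\le\tau_0\tau_{v+v'}.$$

In each term of (13), one of $u+u'$ and $v_1+\dots+v_q$ is at least $j/2$, where $j=L-1-q$. For $t\ge j/2$, the Jensen and Hölder inequalities give
$$P_t\le\|\Gamma\|\,\tilde\mu^{j/L}\le C^{q+1}\|\Gamma\|\,\tilde\mu,\qquad\tau_t\le\|\Gamma\|^2N^{1-j/L}R^{j/L}\le2^{q+1}\|\Gamma\|^2R .$$
Here we used $\tilde\mu\ge2^{-L}/32$ and $N\le2^L$.

We also have $\theta\|\Gamma\|\le18/\Lambda$. By (7) and $n\lambda^2\ge s_i^2N_*$,
$$\kappa:=\theta\tau_0\le\frac{CL^2\beta^2}{s_i^2}\le\frac C{C_0^2L^8}.$$

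Now include the factor $\theta^{q+1}$ in each term of (13). If $u+u'\ge j/2$, the term is at most $C^{q+1}\kappa^q\tilde\mu/\Lambda$. Otherwise $q\ge1$, and the term is at most $C^{q+1}\kappa^{q-1}R/\Lambda^2$. Summing the two geometric series and using (10) and (11),
$$V\le C\Big(\frac{L\tilde\mu}\Lambda+\frac{L^2R}{\Lambda^2}\Big)\le\frac{C\tilde\mu^2}{C_0L^2}.$$
This gives (9) for large $C_0$.

In all three cases, the group accepts $i$ with probability at least $0.9\times0.9>1/2$. ∎

## Appendix C: Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** The Gram matrix of $h_1,\dots,h_b$ has spectrum in $[1/2,3/2]$, and the vector $\sigma/(2\sqrt b)$ has norm $1/2$. The full Gram matrix is therefore positive definite, so $\mathcal H_\sigma$ exists.

a) Condition on the signs. Let $y=b^{-1/2}\sum_{j=1}^b\sigma_j\epsilon_jm_j$, and let $y'$ be the same sum with $\sigma$ reversed. By Bernstein's inequality, with probability at least $1-\alpha$, all the quantities $\langle m_i,m_j\rangle/n$, $\langle m_i,y\rangle/n$ and $\langle m_i,y'\rangle/n$ are within $\eta/20$ of their means.

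On this event, the pairs of distinct columns with $|\langle m_i,m_j\rangle|>3\eta n/16$ are exactly the edges of the path $1,\dots,b$. Their inner products also reveal the relative signs. The rule can thus compute $y$ and $y'$, up to order and sign.

The rule accepts the path, together with every column whose inner product with $y$ or $y'$ exceeds $\eta n/4$ in modulus. The mean of $\langle m_0,y\rangle$ is $\pm\eta n/2$ when point $0$ is an inlier. For an outlier, both means are zero. So the output is exact.

b) Condition on the signs and the order of the columns. Let $\Sigma_b\succeq I/2$ be the covariance of one row of the path points, and put $a_\sigma=\eta\sigma/(2\sqrt b)$. Let $\mathcal L_\sigma$ be the likelihood ratio of $\mathcal H_\sigma$ to $\mathcal H$. Whitening the path points and applying Mehler's formula to each row gives
$$\mathbb E_{\mathcal H}[\mathcal L_\sigma\mathcal L_{\sigma'}]=(1-z)^{-n},\qquad z=a_\sigma^T\Sigma_b^{-1}a_{\sigma'},\qquad|z|\le\tfrac12 .$$

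Take $\sigma$ and $\sigma'$ independent and uniform. Given $\sigma'$, the variable $z$ is a Rademacher sum with variance at most $\eta^4/(4b)$. Hence
$$\mathbb E_{\mathcal H}\big[(\mathbb E_\sigma\mathcal L_\sigma)^2\big]\le\mathbb E\,e^{2n|z|}\le2e^{n^2\eta^4/(2b)}<4 .$$
Under $\mathcal H$, the rule accepts point $0$ with probability at most $\alpha$. By Cauchy–Schwarz, its acceptance probability under $\mathcal H_\sigma$, averaged over $\sigma$, is at most $2\sqrt\alpha$. ∎

**Proof of Corollary 2.** Let $F=\sum h_ih_i^T$, where the sum runs over the $b$ points of one subspace. By the matrix Chernoff bound [26], the $r$ eigenvalues of $F$ on that subspace lie in $(1\pm1/L)b/r$, except with probability $2r\exp(-b/(3rL^2))$.

Take a union bound over the subspaces, and apply the cap bound from the proof of Theorem 1 to all pairs of points. With probability at least $1-\alpha$, the eigenvalue estimate holds for every subspace and $\max|A_{ij}|\le C\eta\sqrt{L/r}$.

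Each block of $A/\eta$ then has $r$ eigenvalues in $(1\pm2/L)b/r$, and its other eigenvalues equal $-1$. The projector onto the first $r$ eigenvectors has diagonal entries $h_i^TF^{-1}h_i$, with the inverse taken on the subspace. These entries are within a constant factor of $r/b$.

It follows that $(A^L)_{ii}$ is within a constant factor of $\eta^L(b/r)^{L-1}$ for every inlier, so $\omega_i\ge c$. Moreover, $\|A\|$ is within a constant factor of $\eta b/r$, and
$$\|a_i\|^2=\eta^2(h_i^TFh_i-1)$$
is within a constant factor of $\eta^2b/r$. Finally, $\|a_i\|_\infty\ge\|a_i\|/\sqrt b\ge c\eta/\sqrt r$.

Every $s_i$ therefore lies between $c$ and $C\sqrt L$ times
$$\eta\sqrt n\,\max\Big\{\frac1{\sqrt r},\ \frac{\sqrt{b/r}}{N^{1/4}},\ \frac{b/r}{\sqrt N}\Big\}.$$
This gives the balance claim, and comparing the three terms gives the table. ∎
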